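# Optimal Pair Screening for Pairwise Fusion in Subgroup Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pairwise fusion estimates subject-specific intercepts by penalizing all of their differences, and its screened versions save computation by fusing only within small batches. We ask how closely any choice of $m$ pairs per subject can reproduce the all-pairs fit, when the same pairs must serve every coefficient vector and the whole solution path. We consider $p\ge2$ covariates and the family of $L_1$, MCP and SCAD penalties, averaged over partners. The optimal error has order $m^{-1/2}$ if the pairs are chosen without the data, $m^{-1/2-1/(2p+2)}$ if they form batches, and $m^{-1/2-1/(2p)}$ if they are unrestricted. Thus batching costs exactly one dimension, and both kinds of data-dependent screens outperform every generic sparsifier of the complete graph. The last two upper bounds hold for all data sets and have no logarithmic factors. The matching lower bounds hold for samples from any continuous density.

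*Keywords:* Pairwise fusion, Subgroup analysis, Pair screening, Graph sparsification, Discrepancy

## 1. Introduction

Latent subgroups in a regression can be sought by giving each subject its own intercept and shrinking the intercepts toward each other. Ma and Huang (2017) did this with the SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) penalties. Their splitting algorithm, like that of Chi and Lange (2015), updates one variable for each penalized pair, and there are about $n^2/2$ pairs. The screened pairwise fusion (SPF) method of Shao, Dong and Zheng keeps only the pairs inside a subsample, selected by a variant of the rule of Wang et al. (2019). Its extension SPF+ covers the whole sample with batches of size $m$ and uses $O(nm)$ pairs. Their theory does not compare the resulting fit with the all-pairs fit.

Several lines of work bear on this comparison. For one fixed coefficient vector, the $L_1$ fit can be computed after sorting the residuals (Hocking et al., 2011), but the order changes with the coefficients. Dunlap and Mourrat (2024) studied the stability of convex fusion under perturbations of the data distribution. Spectral sparsifiers preserve all cuts to relative accuracy $\varepsilon$ with $O(n\varepsilon^{-2})$ pairs (Batson et al., 2012), and Sadhanala et al. (2016) applied sparsification to Laplacian smoothing. For pairwise empirical losses, Davy et al. (2026) found that sampling pairs is preferable to sampling observations. To our knowledge, the optimal accuracy of a screened fusion fit has not been studied.

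In this article, we determine this accuracy up to constants. Our contributions are threefold. First, we show that the best batches reach error $\varepsilon$ with $O(n\varepsilon^{-2(p+1)/(p+2)})$ pairs. Second, we construct a screen without batch structure that needs only $O(n\varepsilon^{-2p/(p+1)})$ pairs. Third, we prove that both exponents are optimal, the latter among all weighted graphs, and that a screen chosen without the data needs order $n\varepsilon^{-2}$ pairs. With two covariates, the number of pairs per subject falls from $\varepsilon^{-2}$ to $\varepsilon^{-3/2}$ for batches and to $\varepsilon^{-4/3}$ in general.

The gain of one dimension has a geometric explanation. A batch serves all of its members, so it must represent the sample on all halfspaces of $\mathbb R^{p+1}$. The rank of a single subject involves only halfspaces whose boundary passes through that subject, and these have $p$ parameters. The main work is to show that neither fused subgroups nor the concavity of the penalty bring the extra parameter back.

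## 2. Model specification

*Notations:* The number of covariates $p\ge2$ is fixed and $d=p+1$. We put $\operatorname{sign}(0)=0$, write $\operatorname{clip}(t)$ for the projection of $t$ onto $[-1,1]$, and define
$$\rho_q(m)=m^{-1/2-1/(2q)}.$$
The positive constants $c,C,m_0$ depend only on $p$ and on the number $\kappa$ below. In Theorem 2 and its proof they may also depend on the distribution of the data.

The working model is
$$y_i=\mu_i+x_i^T\beta+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Let $z_i=(x_i^T,y_i)^T\in\mathbb R^d$ and $r=y-X\beta$. A *screen* is a symmetric array of weights $w_{ij}\ge0$, $i\ne j$. Subjects $i$ and $j$ are *partners* if $w_{ij}>0$. The screened objective is
$$Q_w(\mu,\beta;\lambda)=\frac12\|r-\mu\|_2^2+\sum_{i<j}w_{ij}\,p_\gamma(|\mu_i-\mu_j|,\lambda). \tag{2}$$

Fix $\kappa\in(0,1)$. The penalty is $L_1$, MCP with $\gamma\ge1/\kappa$, or SCAD with $\gamma\ge1+1/\kappa$. That is, $p_\gamma(0,\lambda)=0$ and $p_\gamma'(t,\lambda)=\lambda\{1-g(t)\}$ for $t>0$, where $g(t)$ equals, respectively,
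$$0,\qquad \min\Big\{1,\frac{t}{\gamma\lambda}\Big\},\qquad \min\Big\{1,\frac{(t-\lambda)_+}{(\gamma-1)\lambda}\Big\}. \tag{3}$$
We extend $g$ to an odd function. It is nondecreasing, and $\lambda g$ is $\kappa$-Lipschitz.

The all-pairs problem has $w_{ij}=1/n$, so each subject's penalty is an average over its partners. For $L_1$, this differs from the unit weights of Shao, Dong and Zheng only by a rescaling of $\lambda$. For MCP and SCAD the normalization matters, because it makes the objective strongly convex in $\mu$.

Given $\beta$, $\lambda$ and the penalty, let $\hat\mu$ minimize the all-pairs objective over $\mu$, and let $\hat\mu_w$ minimize (2). The error of a screen is
$$\mathcal E(w)=\sup\frac{\|\hat\mu_w-\hat\mu\|_2}{\lambda\sqrt n}, \tag{4}$$
where the supremum is over $\beta\in\mathbb R^p$, $\lambda>0$, the penalties above, and all minimizers. Fusion moves each residual by at most $\lambda$ (Lemma 2), so $\lambda$ is the natural unit, and the empty screen has error at most one.

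We compare two classes of screens.

* $\mathcal W_m$ consists of all screens with at most $nm$ pairs of partners.
* $\mathcal B_m\subset\mathcal W_m$ consists of the screens of SPF+ type. The sample is partitioned into batches $S$ with $m\le|S|\le2m$, and $w_{ij}$ is $1/|S|$ within $S$ and zero between batches.

A screen may depend on the data, but not on $\beta$, $\lambda$ or the penalty.

## 3. Algorithm

Both constructions use repeated halving. This is a standard device for coresets (Karnin and Liberty, 2019), and related coloring arguments produce graph sparsifiers (Reis and Rothvoss, 2020). We first halve subjects and then halve pairs.

### 3.1. Batches balanced on halfspaces

By Matoušek (1995), any $k$ points of $\mathbb R^d$ can be colored $\pm1$ so that the colors in every halfspace sum to at most $Ck^{1/2-1/(2d)}$ in absolute value. One halfspace contains all the points. Hence, after recoloring $O(k^{1/2-1/(2d)})$ points and increasing $C$, the two color classes differ in size by at most one.

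***step* 1** Choose $L$ with $m\le n2^{-L}<2m$, and start with the whole sample as one batch.

***step* 2** Color the points $z_i$ of each batch as above, and split the batch by color.

***step* 3** Perform step 2 a total of $L$ times, and return the resulting screen in $\mathcal B_m$.

### 3.2. Screening of individual pairs

For $\mathcal R\subset\mathbb R^k$, the factorization norm $\gamma_2(\mathcal R)$ is the least $\Gamma$ with the following property. There are vectors $\phi_1,\dots,\phi_k$ of Euclidean norm at most one such that each $a\in\mathcal R$ can be written as $a_j=\langle u_a,\phi_j\rangle$ with $\|u_a\|_2\le\Gamma$. See Matoušek et al. (2020) for its role in discrepancy theory.

Let $\Psi$ be the class of 1-Lipschitz functions $\psi:\mathbb R\to[-1,1]$ that are constant on $(-\infty,-1]$ and on $[1,\infty)$.

**Proposition 1.** *For arbitrary $c_1,\dots,c_k\in\mathbb R^d$,*
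$$\gamma_2\big\{(\psi(\theta^Tc_j))_{j\le k}:\psi\in\Psi,\ \theta\in\mathbb R^d\big\}\le Ck^{1/2-1/(2p)}.$$

We combine this with the Gram–Schmidt walk (Bansal et al., 2018, Theorem 1.3). For vectors $V_e$ of norm at most $\sqrt3$, it gives random signs $\chi_e$ such that
$$\mathbb E\exp\Big\langle u,\sum_e\chi_eV_e\Big\rangle\le\exp(60\|u\|_2^2)\quad\text{for all }u. \tag{5}$$

***step* 1** If $n\ge m^2$, form batches by Section 3.1 with $m^2$ in place of $m$. Otherwise use one batch. Apply the remaining steps to each batch $S$, and write $M=|S|$.

***step* 2** Let $E_0$ contain all pairs in $S$. Put $k_t=M2^{-t}$, and choose $T$ with $m/2<k_T\le m$.

***step* 3** Given $E_t$, apply Proposition 1 for each $i$ to the vectors $z_i-z_j$, $\{i,j\}\in E_t$. This gives vectors $\phi_{i,j}$ in a space $\mathcal H_i$. For $e=\{i,j\}$, put
$$V_e=\phi_{i,j}\oplus\phi_{j,i}\oplus\mathbf 1_e\in\Big(\bigoplus_{l\in S}\mathcal H_l\Big)\oplus\mathbb R^{E_t}.$$

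***step* 4** Draw signs as in (5) until the inequalities (B.4)–(B.7) of Appendix B hold. Put $E_{t+1}=\{e\in E_t:\chi_e=1\}$.

***step* 5** Repeat steps 3 and 4 until $E_T$ is reached, and give its pairs weight $1/k_T$.

## 4. Theoretical Properties

The upper bounds require no model for the data.

**Theorem 1.** *Let $z_1,\dots,z_n$ be arbitrary and $1\le m\le n$.*

*(a) There is $w\in\mathcal B_m$ with $\mathcal E(w)\le C\rho_{p+1}(m)$.*

*(b) There is $w\in\mathcal W_m$, with nonzero weights in $[1/(2m),2/m]$, such that $\mathcal E(w)\le C\rho_p(m)$.*

*In both cases, for each $\beta$, $\lambda$ and penalty, $\hat\mu$ is exactly the screened fit for some responses $y+\xi$, where $\|\xi\|_2/(\lambda\sqrt n)$ obeys the same bound.*

By the last assertion, the all-pairs subgroups are exactly the screened subgroups of a nearby data set. For the lower bounds we need one assumption.

**Assumption 1.** *The $z_i$ are independent copies of a vector $Z$ whose density is bounded away from zero on some ball.*

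Every continuous density qualifies. An example is model (1) with nondegenerate Gaussian covariates and errors, and intercepts drawn independently from a finite set.

**Theorem 2.** *Under Assumption 1, with probability at least $1-2/n$, simultaneously for all $m_0\le m\le n^{3/5}$,*
$$\inf_{w\in\mathcal B_m}\mathcal E(w)\ge c\rho_{p+1}(m),\qquad \inf_{w\in\mathcal W_m}\mathcal E(w)\ge c\rho_p(m).$$

This range includes the screened sizes of order $\sqrt n$ used by Shao, Dong and Zheng.

**Theorem 3.** *Under Assumption 1, let $n\ge8m+2$ and let $w\in\mathcal W_m$ be independent of the data. Then $\mathbb E\,\mathcal E(w)^2\ge1/(192m)$. If moreover $w\in\mathcal B_m$, then $\mathbb E\,\mathcal E(w)^2\le C/m$.*

Theorem 3 covers random batches, expanders, and all cut or spectral sparsifiers computed from the complete graph alone.

**Remark 1.** *Uniformity in $\beta$ allows the coefficients to be estimated after screening. A joint minimizer of (2) satisfies $X^T(r-\hat\mu_w)=0$. At that value of $\beta$, the projection of $r-\hat\mu$ onto the column space of $X$ therefore has norm at most $\lambda\sqrt n\,\mathcal E(w)$. So the screened coefficients solve the all-pairs normal equations to the accuracy given in Theorem 1.*

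The proofs are in the appendices.

## 5. Discussion

We have found the optimal order of error for three ways of choosing pairs. Batches attain their optimum when each of them resembles the whole sample. Letting each subject have its own partners gains one more dimension, and unequal weights give no further gain in order.

The results have several limits. The constants depend on $p$, and the gaps between the exponents shrink as $p$ grows. The lower bounds use the $L_1$ penalty at the start of its path, so faster rates may be possible for one fixed concave penalty or a restricted range of $\lambda$. The nonconvex problem with unit weights and fixed $\gamma$ is not covered. Finally, we count retained pairs and do not analyze the time needed to select them. A fast implementation and a numerical study are left for future work.

## Appendix A. Proof of Proposition 1

We use the following elementary properties of $\gamma_2$.

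* It is subadditive under sums of sets, submultiplicative under coordinatewise products, and unchanged by taking absolutely convex hulls. The first two facts follow from direct sums and tensor products.
* It is at most $\sup_{a\in\mathcal R}\|a\|_2$.
* If the coordinates are split into $J$ classes and each restriction has $\gamma_2\le\Gamma$, then $\gamma_2\le\sqrt J\,\Gamma$.
* Bounds on $\gamma_2$ pass to pointwise limits, because the factors can be taken in compact subsets of $\mathbb R^k$.

Decomposing intervals into dyadic blocks gives $\gamma_2\le C\log(2k)$ for indicators of intervals on $k$ points. Hence $\gamma_2\le C\log^d(2k)$ for indicators of axis-parallel boxes.

**Lemma 1.** *If $c_1,\dots,c_k\in[0,\infty)^d$, the vectors $(\psi(t^Tc_j))_j$ with $\psi\in\Psi$ and $t\in[0,\infty)^d$ have $\gamma_2\le Ck^{1/2-1/d}\log^{2d}(2k)$.*

*Proof of Lemma 1.* By taking limits we may assume that all coordinates are positive. Write $c_{jl}=2^{n_{jl}}\zeta_{jl}$ with $n_{jl}\in\mathbb Z$ and $\zeta_{jl}\in[1,2)$. For an integer $s\ge0$, round $\zeta_{jl}$ down to a multiple $\zeta^{(s)}_{jl}$ of $2^{-s}$. Put
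$$b^{(s)}_{jl}=\begin{cases}0,&t_l2^{n_{jl}}<2^{-s},\\ 1,&t_l2^{n_{jl}}\ge1,\\ t_l2^{n_{jl}}\zeta_{jl}^{(s)},&\text{otherwise},\end{cases}\qquad A^{(s)}_j=\psi\Big(\sum_lb^{(s)}_{jl}\Big),$$
and $A^{(-1)}=0$. If $t_l2^{n_{jl}}\ge1$ for some $l$, then $A_j^{(s)}=\psi(t^Tc_j)$. Otherwise each summand has error at most $2^{1-s}$. In both cases $|A_j^{(s)}-\psi(t^Tc_j)|\le2d\,2^{-s}$.

Split the indices into $2^{sd}$ classes according to $(\zeta^{(s)}_{jl})_l$. These classes do not depend on $(\psi,t)$. On each class, $A^{(s)}_j-A^{(s-1)}_j$ is a function of $(n_{jl})_l$ that is bounded by $C2^{-s}$ and constant on each box of a partition of $\mathbb Z^d$ into $(s+2)^d$ boxes. These differences therefore have
$$\gamma_2\le C2^{sd/2}\,2^{-s}(s+2)^d\log^d(2k).$$
Sum over $s\le s_0=\lceil d^{-1}\log_2k\rceil$, using $d\ge3$. The remainder has Euclidean norm at most $C2^{-s_0}\sqrt k$, which completes the proof. □

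We also use the optimal partition tree of Chan (2012), obtained by iterating his Theorem 3.1 with a large constant branching parameter $b=b(p)$. Wang (2025, Lemma 4) states a deterministic variant, with larger branching, in the same form.

> Let $k$ points in general position in $\mathbb R^p$ and a family of at most $k^p$ hyperplanes be given. There are nested partitions $\Pi_0,\dots,\Pi_L$ of the points, with $\Pi_0$ trivial and $L=\lfloor\log_bk\rfloor$. Each class of $\Pi_l$ has at most $2kb^{-l}$ points, splits into at most $C$ classes at the next level, and is enclosed in a possibly unbounded simplex. Each hyperplane of the family crosses at most $C\{b^{l(1-1/p)}+\log^Ck\}$ simplices of level $l$.

*Proof of Proposition 1.* We may assume that $k\ge d$ and, by taking limits, that the $c_j$ are in general position. Splitting them into two classes and replacing $(c_j,\theta)$ by $(-c_j,-\theta)$ on one class, we may assume that each $c_j$ is a positive multiple of $(\bar c_j^T,1)^T$. Build the tree for the points $\bar c_j\in\mathbb R^p$ and all hyperplanes spanned by $p$ of them. Say that $\theta$ crosses a simplex if $\bar c\mapsto\theta^T(\bar c^T,1)^T$ takes both signs on it.

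The crossing bound extends to every $\theta$. Indeed, $\theta$ lies in a closed cell of the arrangement of the hyperplanes $c_j^\perp$. It is a nonnegative combination of at most $d$ extreme rays of that cell, and each ray defines a spanned hyperplane. Suppose that none of these hyperplanes crosses a given simplex, and that its class contains a point lying on none of them. The rays all have the same sign at that point, hence on the simplex, so $\theta$ does not cross it. At most $dp$ classes of each level contain no such point.

Put $\alpha=1/2-1/(2p)$ and $N_l=kb^{-l}$. Since $d<2p$, we can choose $\tau>0$ with $1/2-1/d<\alpha-2\tau$. We claim that on a class $J\in\Pi_l$, the vectors whose $\theta$ does not cross its simplex have $\gamma_2\le CN_l^{\alpha-2\tau}$.

To see this, intersect the simplex with a large cube and cut it into $O(1)$ bounded simplices. On one with vertices $e_1,\dots,e_d$, write $c_j=\sum_hc'_{jh}(e_h^T,1)^T$ with $c'_{jh}\ge0$. The numbers $\theta^T(e_h^T,1)^T$ have a common weak sign, so $\theta^Tc_j=\pm t^Tc_j'$ with $t\ge0$. As $\Psi$ is closed under reflection, Lemma 1 proves the claim. At level $L$ the same bound holds for all $\theta$, because the classes have bounded size.

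Let $\phi_{J,j}$ be the resulting factors, placed in orthogonal spaces for different levels and classes. Define
$$\phi_j=\bigoplus_{l=0}^LN_l^{-\tau}\phi_{J_l(j),j},$$
where $J_l(j)\in\Pi_l$ contains $j$. Then $\|\phi_j\|_2\le C$.

Given $(\psi,\theta)$, descend the tree and stop at each class that is uncrossed or lies at level $L$. The stopping classes partition the indices. At level $l$ there are at most $C\{(k/N_l)^{2\alpha}+\log^Ck\}$ of them, since their parents are crossed. Let $u_J$ represent the restriction of $(\psi(\theta^Tc_j))_j$ to a stopping class $J\in\Pi_l$, and put $u=\bigoplus_JN_l^{\tau}u_J$. Then $\langle u,\phi_j\rangle=\psi(\theta^Tc_j)$ for every $j$, and
$$\|u\|_2^2\le C\sum_{l=0}^L\{(k/N_l)^{2\alpha}+\log^Ck\}N_l^{2\alpha-2\tau}\le Ck^{2\alpha}.\qquad□$$

## Appendix B. Proof of Theorem 1

In this appendix $\mu$ denotes the all-pairs fit, and $g_{ij}=g(\mu_i-\mu_j)$. Suppose that
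$$\sum_{i<j}w_{ij}(v_i-v_j)^2\le\Lambda\|v\|_2^2\ \text{ for all }v,\qquad\kappa\Lambda<1. \tag{B.1}$$
Then $Q_w$ is $(1-\kappa\Lambda)$-strongly convex in the intercepts. The all-pairs weights and all batch screens satisfy (B.1) with $\Lambda=1$. The subgradients of $Q_w$ at $\mu$ are the vectors
$$\xi_i=\mu_i-r_i+\lambda\sum_{j\ne i}w_{ij}(f_{ij}-g_{ij}), \tag{B.2}$$
where $f$ is antisymmetric, $|f_{ij}|\le1$, and $f_{ij}=\operatorname{sign}(\mu_i-\mu_j)$ whenever $\mu_i\neq\mu_j$.

For any such $\xi$, the vector $\mu$ is the screened fit for $y+\xi$, and $\|\hat\mu_w-\mu\|_2\le\|\xi\|_2/(1-\kappa\Lambda)$. It therefore suffices to find a small subgradient. Optimality for the all-pairs problem gives an array $f$ with
$$r_i-\mu_i=\frac\lambda n\sum_j(f_{ij}-g_{ij}). \tag{B.3}$$

Part (b) of the next lemma is analogous to the Bradley–Terry representation of tournament scores (Aldous and Kolesnik, 2022).

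**Lemma 2.** *(a) We have $|r_i-\mu_i|\le\lambda$. If $r_i\ge r_j$, then $0\le\mu_i-\mu_j\le(r_i-r_j)/(1-\kappa)$.*

*(b) The array in (B.3) can be chosen so that $f_{ij}\le f_{il}$ whenever $r_j\ge r_l$. In particular, $f_{ij}\ge0$ whenever $r_i\ge r_j$.*

*Proof of Lemma 2.* The first claim follows from $|f_{ij}-g_{ij}|\le1$. If $\mu_i>\mu_j$, then $f_{il}\ge f_{jl}$ and $\lambda(g_{il}-g_{jl})\le\kappa(\mu_i-\mu_j)$ for all $l$. So (B.3) gives $r_i-r_j\ge(1-\kappa)(\mu_i-\mu_j)>0$, which proves (a).

Let $\mathcal G$ be a level set of $\mu$. Replace $(f_{ij})_{i,j\in\mathcal G}$ by the antisymmetric array with entries in $[-1,1]$ that has the same row sums and minimizes $\frac12\sum_{i<j}f_{ij}^2$. If $u_i$ are Lagrange multipliers for the row sums, then $f_{ij}=\operatorname{clip}(u_i-u_j)$.

If $u_l>u_j$, row $l$ has a strictly larger sum than row $j$. By (B.3), the sum of row $i$ over $\mathcal G$ is $nr_i/\lambda$ plus a constant, so $r_l>r_j$. Thus $r_j\ge r_l$ implies $u_j\ge u_l$, which proves (b) within $\mathcal G$. The other entries are $\pm1$ and are correctly ordered by (a). □

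From now on $f$ is chosen as in Lemma 2.

*Proof of Theorem 1(a).* Let $\Delta(S)$ be the largest difference, over halfspaces, between the proportion of $S$ and the proportion of the whole sample in that halfspace. Halving a batch of size $k$ changes these proportions by at most $C\rho_d(k)$. Summing a geometric series gives $\Delta(S)\le C\rho_d(m)$ for each final batch.

Inserting $f$ into (B.2) and using (B.3), we obtain a subgradient with
$$\xi_i=\lambda\Big(\frac1{|S|}\sum_{j\in S}-\frac1n\sum_{j=1}^n\Big)(f_{ij}-g_{ij}),\qquad i\in S.$$
Both $f_{ij}$ and $g_{ij}$ are monotone functions of $r_j$ with values in $[-1,1]$. Their superlevel sets are cut out by halfspaces, so integrating over levels gives $|\xi_i|\le4\lambda\Delta(S)$. □

For part (b), fix a batch $S$ of size $M$ with $m\le M\le2m^2$. Let $\mathcal A$ be the set of all arrays on $S\times S$ of the form $(\operatorname{sign}(r_i-r_j))$ or $(g_{ij})$, as $\beta$, $\lambda$ and the penalty vary.

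**Lemma 3.** *(a) Row $i$ of any array in $\mathcal A$ is a bounded multiple of a vector $(\psi(\theta^T(z_i-z_j)))_j$ with $\psi\in\Psi$, or a limit of such vectors.*

*(b) There is $\mathcal N\subset\mathcal A$ with $\log|\mathcal N|\le CM$ such that each array in $\mathcal A$ is within $Cm^{-3/4}$, entrywise, of an array in $\mathcal N$.*

*Proof of Lemma 3.* A sign array is the limit of $\operatorname{clip}(s(r_i-r_j))$ as $s\to\infty$. There are at most $M^C$ sign arrays, because $N$ affine functions on $\mathbb R^d$ have $O(N^d)$ sign patterns. It remains to treat $(g_{ij})$ for MCP and SCAD. By (3), $\bar g(s)=g(\gamma\lambda s)$ is 2-Lipschitz and equals $\operatorname{sign}(s)$ for $|s|\ge1$.

Interpolate the map $r_j\mapsto\mu_j$ linearly, and extend it with slope one to a function $h$ on $\mathbb R$. By Lemma 2, $h$ is nondecreasing and $(1-\kappa)^{-1}$-Lipschitz, with $|h(t)-t|\le\lambda$. The function
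$$s\mapsto g\{h(r_i)-h(r_i-3\gamma\lambda s)\}$$
is therefore $6/(1-\kappa)$-Lipschitz. It equals $\operatorname{sign}(s)$ for $|s|\ge1$, since $3\gamma\lambda-2\lambda\ge\gamma\lambda$. Its value at $s=(r_i-r_j)/(3\gamma\lambda)$ is $g_{ij}$. This proves (a).

For (b), put $\varepsilon=m^{-3/4}$ and $\theta=(-\beta^T,1)^T/(\gamma\lambda)$. Let $e_i'=(\gamma n)^{-1}\sum_{j\le n}f_{ij}$, $e_i''=(\gamma n)^{-1}\sum_{j\le n}g_{ij}$ and $e_i=e_i'-e_i''$. All three lie in $[-1,1]$, the first two are nondecreasing in $r_i$, and
$$g_{ij}=\bar g\{\theta^T(z_i-z_j)-e_i+e_j\}.$$
Record the following information for $i,j\in S$ and integers $|l|\le4/\varepsilon$.

* The signs of $\theta^T(z_i-z_j)-l\varepsilon$. There are at most $M^C$ possibilities, and they determine the order of the residuals.
* The integers $\lfloor e_i'/\varepsilon\rfloor$ and $\lfloor e_i''/\varepsilon\rfloor$. Given the order, monotonicity leaves at most $M^{C/\varepsilon}$ possibilities.
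* The integers $\lfloor\bar g(l\varepsilon)/\varepsilon\rfloor$, with at most $M^{C/\varepsilon}$ possibilities.

Two arrays with the same record differ entrywise by at most $C\varepsilon$. Within the range of the grid this follows from the Lipschitz bound. Beyond it, $|\theta^T(z_i-z_j)|\ge3$ and both entries equal the same sign. Choose one array for each record, and note that $m^{3/4}\log M\le CM$. □

Next consider a value of $\beta$, a set $\mathcal G=\{i\in S:t_1\le r_i\le t_2\}$ and a subset $A\subset\mathcal G$. The associated *inversion set* is
$$I=\{\{i,j\}:i\in\mathcal G\setminus A,\ j\in A,\ r_i>r_j\},$$
and its *order* is $s=\min(|A|,|\mathcal G\setminus A|)$. It is empty if $s=0$, and there are at most $M^{Cs}$ inversion sets of order $s\ge1$. We write $w(I)$ for its total weight.

**Lemma 4.** *For $m\ge m_0$, each draw in step 4 of Section 3.2 is accepted with probability at least $1/2$. The final weights on $S$ have the following properties.*

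*(a) Every subject has at most $2m$ partners, and (B.1) holds with $\kappa\Lambda\le(1+\kappa)/2$.*

*(b) For $a\in\mathcal A$, the vector with entries $\sum_{j\in S\setminus\{i\}}(w_{ij}-1/M)a_{ij}$ has norm at most $C\sqrt M\rho_p(m)$.*

*(c) Every inversion set of order $s$ satisfies $2w(I)-|I|/M\ge-Cs(\log m)/m$.*

*Proof of Lemma 4.* Let $w^t$ put weight $1/k_t$ on $E_t$. View $\chi$ as a symmetric matrix that vanishes off $E_t$, so that $w^{t+1}-w^t=\chi/k_t$. Assume inductively that all degrees in $E_t$ are at most $2k_t$. For a large constant $K$, the acceptance conditions are
$$\Big|\sum_j\chi_{ij}\Big|\le K\sqrt{k_t\log M}\quad\text{for }i\in S, \tag{B.4}$$
$$|\mathbf 1_A^T\chi\mathbf 1_B|\le K\sqrt{k_t|A||B|\log M}\quad\text{for }A,B\subset S, \tag{B.5}$$
$$\Big|\sum_{e\in I\cap E_t}\chi_e\Big|\le K\sqrt{|I\cap E_t|\,s\log M}\quad\text{for inversion sets of order }s, \tag{B.6}$$
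$$\Big\|\Big(\sum_j\chi_{ij}a_{ij}\Big)_{i\in S}\Big\|_2\le K\sqrt M\,k_t^{1/2-1/(2p)}\quad\text{for }a\in\mathcal N. \tag{B.7}$$

The last component of $V_e$ and (5) give $\mathbb P(|\sum_e\chi_eb_e|>x\|b\|_2)\le2e^{-cx^2}$ for every fixed $b$. Union bounds then handle (B.4)–(B.6). In (B.5), the coefficient vector has squared norm at most $4k_t\min(|A|,|B|)$, and at most $M^{2s}$ pairs of nonempty sets have $\max(|A|,|B|)=s$.

For (B.7), Proposition 1 and Lemma 3(a) give $a_{ij}=\langle u_i,\phi_{i,j}\rangle$ for $\{i,j\}\in E_t$, with $\|u_i\|_2\le Ck_t^{1/2-1/(2p)}$. For a unit vector $v$,
$$\sum_iv_i\sum_j\chi_{ij}a_{ij}=\Big\langle\bigoplus_iv_iu_i,\ \sum_e\chi_eV_e\Big\rangle .$$
Apply (5), and take a union bound over $\mathcal N$ and a $1/2$-net of the unit sphere. The failure probability is at most $2|\mathcal N|5^Me^{-cK^2M}$. For large $K$, all four conditions therefore hold with probability at least $1/2$.

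Summing (B.4) over the steps shows that all row sums of $w^{t+1}$ are at most $1+C\sqrt{(\log m)/m}\le2$. This closes the induction and bounds the number of partners.

We pass from (B.5) to an operator norm by a simple version of an idea of Bilu and Linial (2006). If $v_1\ge\dots\ge v_M\ge v_{M+1}=0$, then $v=\sum_l(v_l-v_{l+1})\mathbf 1_{\{1,\dots,l\}}$, and
$$\sum_l(v_l-v_{l+1})\sqrt l\le\sum_lv_l/\sqrt l\le C\sqrt{\log M}\,\|v\|_2.$$
After reordering and separating positive and negative parts, (B.5) gives $\|\chi\|_{\rm op}\le C\sqrt{k_t}\log^{3/2}M$. Together with (B.4), this shows that the Laplacians of $w^T$ and $w^0$ differ in norm by at most $Cm^{-1/2}\log^{3/2}m$. Part (a) follows for large $m_0$.

Summing (B.7) proves (b) for $a\in\mathcal N$. The rows of $|w-1/M|$ sum to at most three, and $m^{-3/4}\le\rho_p(m)$. So Lemma 3(b) extends the bound to $\mathcal A$.

Finally, put $W_t=w^t(I)$. By (B.6), $|W_{t+1}-W_t|\le K(W_ts\log M/k_t)^{1/2}$, and hence
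$$|\sqrt{W_{t+1}}-\sqrt{W_t}|\le K(s\log M/k_t)^{1/2}.$$
Summing and squaring gives $W_0\le2W_T+Cs(\log m)/m$, which is (c). □

*Proof of Theorem 1(b).* For $m<m_0$, use part (a) and increase $C$. Otherwise use the screen of Section 3.2, which belongs to $\mathcal W_m$ by Lemma 4(a).

The objective separates over batches, so we work on one batch $S$. Let $\xi^0$ be the subgradient from the proof of part (a) for the weights $1/M$. Step 1 ensures that $|\xi_i^0|\le C\lambda/m$.

Fix $v\in\mathbb R^S$, and label each pair so that $r_i\ge r_j$. Put
$$\sigma_{ij}=\operatorname{sign}(r_i-r_j),\qquad U_{ij}=\mathbf 1\{\mu_i=\mu_j,\ r_i>r_j\}\,(v_j-v_i)_+.$$
The derivative of $|\mu_i-\mu_j|$ in direction $v$ is at least $\sigma_{ij}(v_i-v_j)+2U_{ij}$. On the other hand,
$$f_{ij}(v_i-v_j)\le\sigma_{ij}(v_i-v_j)+U_{ij}.$$
Indeed, by Lemma 2, $f_{ij}=1$ if $\mu_i>\mu_j$, $f_{ij}=0$ if $r_i=r_j$, and $f_{ij}\in[0,1]$ otherwise. The gap between the coefficients 2 and 1 of $U_{ij}$ will absorb the screening error inside fused subgroups.

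Since $\mu_i-r_i=\xi^0_i-\lambda M^{-1}\sum_{j\in S}(f_{ij}-g_{ij})$, the directional derivative of $Q_w$ satisfies
$$Q_w'(\mu;v)\ge\langle\xi^0,v\rangle+\lambda\sum_{\{i,j\}}\Big(w_{ij}-\frac1M\Big)(\sigma_{ij}-g_{ij})(v_i-v_j)+\lambda\sum_{\{i,j\}}\Big(2w_{ij}-\frac1M\Big)U_{ij}.$$
By antisymmetry and Lemma 4(b), the first sum is at least $-C\sqrt M\rho_p(m)\|v\|_2$.

For the second sum, let $\mathcal G$ be a level set of $\mu$ in $S$. It is an interval of residuals by Lemma 2(a). Let $I_x$ be the inversion set of $A_x=\{j\in\mathcal G:v_j>x\}$. By Lemma 4(c), the contribution of $\mathcal G$ is
$$\int_{\mathbb R}\Big\{2w(I_x)-\frac{|I_x|}M\Big\}dx\ge-\frac{C\log m}m\Big(\int_0^\infty|A_x|\,dx+\int_{-\infty}^0|\mathcal G\setminus A_x|\,dx\Big)=-\frac{C\log m}m\sum_{j\in\mathcal G}|v_j|.$$
Since $(\log m)/m\le C\rho_p(m)$, we conclude that
$$Q_w'(\mu;v)\ge-C\lambda\sqrt M\rho_p(m)\|v\|_2\quad\text{for all }v.$$

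The subgradient $\xi_S$ of least norm satisfies $Q_w'(\mu;-\xi_S)=-\|\xi_S\|_2^2$. Hence $\|\xi_S\|_2\le C\lambda\sqrt M\rho_p(m)$. Summing the squares over batches completes the proof. □

## Appendix C. Proof of Theorem 2

The batch bound is a localized form of the halfspace discrepancy bound of Alexander (1990). The general bound uses spherical harmonics, as Bourgain et al. (1989) did for zonoids.

*Proof of Theorem 2.* We first reduce both bounds to statements about signs. Take the $L_1$ penalty and a $\beta$ with distinct residuals. For small $\lambda$, the fit has the same strict order as the residuals, so
$$\frac{\hat\mu_i-\hat\mu_{w,i}}\lambda=\sum_{j\ne i}\Big(w_{ij}-\frac1n\Big)\operatorname{sign}(r_i-r_j). \tag{C.1}$$

Let $d\theta$ be the uniform probability measure on the sphere $\mathbb S^p\subset\mathbb R^d$, and let $F_\theta$ be the distribution function of $\theta^TZ$. Put
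$$\Phi_z(\theta)=2F_\theta(\theta^Tz)-1,\qquad D_i(\theta)=\sum_{j\ne i}w_{ij}\operatorname{sign}\{\theta^T(z_i-z_j)\}-\Phi_{z_i}(\theta).$$
By the Vapnik–Chervonenkis inequality, with probability at least $1-1/n$, the empirical and true probabilities of all halfspaces differ by at most $C\sqrt{(\log n)/n}\le Cm^{-4/5}$. Almost every $\theta$ is a multiple of some $(-\beta^T,1)^T$ with distinct residuals. On this event, every screen therefore satisfies
$$\mathcal E(w)\ge\Big(\frac1n\sum_i\int D_i(\theta)^2d\theta\Big)^{1/2}-Cm^{-4/5}. \tag{C.2}$$
The last term is $o(\rho_p(m))$.

We will use smooth cutoffs. For a finite set $U\subset\mathbb R^d$ and $0<\delta<1$, let $\eta_U$ be one minus a radial mollification, at scale $\delta$, of the indicator of the $2\delta$-neighborhood of $U$. It takes values in $[0,1]$, vanishes on $U$, and equals one at distances above $3\delta$ from $U$. Its derivatives of order $s$ are $O(\delta^{-s})$, uniformly in $U$. It is even if $U=-U$.

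*General screens.* Define
$$e(z)=\inf_{k\ge1}\ \inf_{b_j\in\mathbb R,\ c_j\in\mathbb S^p}\ \rho_p(k)^{-1}\Big\|\Phi_z(\theta)-\sum_{j=1}^kb_j\operatorname{sign}(\theta^Tc_j)\Big\|_{L^2(d\theta)}.$$
This is an infimum of continuous functions, so it is measurable. We claim that $e(z)>0$ for almost every $z$.

Let $\nu_z$ be the law of $(z-Z)/\|z-Z\|_2$. It is absolutely continuous, and $\Phi_z(\theta)=\int\operatorname{sign}(\theta^Tu)\,d\nu_z(u)$. The number $a(z)=\int u_d\,d\nu_z(u)$ is strictly increasing in the last coordinate of $z$, so it is nonzero almost everywhere. Fix $z$ with $a(z)\neq0$.

Given $c_1,\dots,c_k$, take $U=\{\pm c_j\}$, $\delta=\varepsilon k^{-1/p}$ and $G(u)=u_d\,\eta_U(u)$. The cutoff differs from one on a set of spherical measure at most $C\varepsilon^p$. By absolute continuity, we can choose $\varepsilon=\varepsilon(z)$ so that $|\int G\,d\nu_z|\ge|a(z)|/2$ for every $k$ and $U$.

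The operator with kernel $\operatorname{sign}(\theta^Tu)$ multiplies spherical harmonics of odd degree $l$ by numbers whose absolute values are proportional to
$$\Gamma(l/2)\big/\Gamma\{(l+p+1)/2\}\asymp l^{-(p+1)/2}$$
(Rubin, 1999). Since $G$ is odd and smooth, we can write $G(u)=\int q(\theta)\operatorname{sign}(\theta^Tu)\,d\theta$, where, in Sobolev norms,
$$\|q\|_{L^2}\le C\|G\|_{H^{(p+1)/2}}\le C\|G\|_{L^2}^{1/2}\|G\|_{H^{p+1}}^{1/2}\le C\delta^{-(p+1)/2}.$$
Because $G(c_j)=0$ for all $j$,
$$\int G\,d\nu_z=\int q(\theta)\Big\{\Phi_z(\theta)-\sum_jb_j\operatorname{sign}(\theta^Tc_j)\Big\}d\theta.$$
The Cauchy–Schwarz inequality gives $e(z)\ge c|a(z)|\varepsilon^{(p+1)/2}>0$, as claimed.

Choose $e_0>0$ with $\mathbb P\{e(Z)\ge e_0\}\ge0.9$. If $m_0$ is large, then so is $n$, and Hoeffding's inequality shows that with probability at least $1-1/n$, at least $3n/4$ subjects have $e(z_i)\ge e_0$. Under any $w\in\mathcal W_m$, at least $n/2$ subjects have at most $4m$ partners. Hence at least $n/4$ subjects satisfy $\|D_i\|_{L^2}\ge e_0\rho_p(4m)$. Now (C.2) gives the bound for $\mathcal W_m$.

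*Batch screens.* Translations and dilations of the data do not change $D_i$. We may thus assume that the density is bounded below on the ball of radius 3 about the origin. Then $F_\theta'\ge c$ almost everywhere on $[-2,2]$, for every $\theta$.

Let $S$ be any batch, of size $k\in[m,2m]$. Let $F_{S,\theta}$ be the empirical distribution function of $\theta^Tz_i$, $i\in S$, and put $V_\theta=\int(F_{S,\theta}-F_\theta)^2dF_\theta$. If $t_{(1)}<\dots<t_{(k)}$ are these projections, the Cramér–von Mises identity gives
$$V_\theta=\frac1{12k^2}+\frac1k\sum_{l=1}^k\Big\{F_\theta(t_{(l)})-\frac{2l-1}{2k}\Big\}^2=\frac1{12k^2}+\frac1{4k}\sum_{i\in S}D_i(\theta)^2. \tag{C.3}$$
Monotonicity of $F_{S,\theta}$ also gives $\|F_{S,\theta}-F_\theta\|_\infty^3\le3V_\theta$.

Let $G$ be a fixed nonnegative smooth bump in the unit ball, multiplied by $\eta_U$ with $U=\{z_i:i\in S\}$ and $\delta=\varepsilon m^{-1/d}$. For a small constant $\varepsilon$, we have $\mathbb E\,G(Z)\ge c$, while $G$ vanishes on the batch. Fourier inversion in polar coordinates gives
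$$G(z)=\int G_\theta(\theta^Tz)\,d\theta,\qquad G_\theta(t)=c_d\int_{\mathbb R}\hat G(s\theta)|s|^{d-1}e^{ist}ds,$$
for a constant $c_d$. By Plancherel's theorem and the derivative bounds,
$$\int\|G_\theta'\|_{L^2}^2d\theta=C\int|\hat G(\omega)|^2\|\omega\|_2^{d+1}d\omega\le C\delta^{-d-1}.$$

Let $R_\theta(t)$ be the integral of $G$ over the hyperplane $\theta^Tz=t$. It is supported in $[-1,1]$ and has $L^1$ norm at most $C$. Up to a constant, $G_\theta'$ is the $d$th derivative of $R_\theta$ for odd $d$, and of its Hilbert transform for even $d$. Differentiating the kernel gives $|G_\theta'(t)|\le C|t|^{-d-1}$ for $|t|\ge2$.

Put $\bar V=\int V_\theta\,d\theta$. Integrating by parts and splitting at $|t|=2$, we obtain
$$c\le\mathbb E\,G(Z)-\frac1k\sum_{i\in S}G(z_i)=\iint G_\theta'(t)\,(F_{S,\theta}-F_\theta)(t)\,dt\,d\theta\le C\delta^{-(d+1)/2}\bar V^{1/2}+C\bar V^{1/3}.$$
Therefore $\bar V\ge cm^{-1-1/d}$, which dominates $1/(12k^2)$ for $m\ge m_0$. This holds for every batch, so (C.3) and (C.2) give the bound for $\mathcal B_m$. □

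## Appendix D. Proof of Theorem 3

*Proof of Theorem 3.* Condition on $w$ and use (C.1) at $\beta=0$. Fix a subject $i$ with at most $4m$ partners, and put $b_j=w_{ij}-1/n$ for $j\ne i$. The variables $\operatorname{sign}(y_i-y_j)$ have second moment one and mixed second moments $1/3$. Hence
$$\mathbb E\Big\{\sum_{j\ne i}b_j\operatorname{sign}(y_i-y_j)\Big\}^2=\frac23\sum_jb_j^2+\frac13\Big(\sum_jb_j\Big)^2.$$

Since $n\ge8m+2$, the $b_j$ of the non-partners sum to at most $-1/2$. If those of the partners sum to at least $1/4$, the first term is at least $1/(96m)$ by the Cauchy–Schwarz inequality. Otherwise the second term is at least $1/48$. At least half of the subjects have at most $4m$ partners, which proves the lower bound.

For a batch chosen independently of the data, the standard empirical process bound for a VC class gives $\mathbb E\,\Delta(S)^2\le C/m$. The proof of Theorem 1(a) gives
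$$\mathcal E(w)^2\le\frac{16}{(1-\kappa)^2}\sum_S\frac{|S|}n\Delta(S)^2.$$
Taking expectations proves the upper bound. □

## References

David J. Aldous and Brett Kolesnik. To stay discovered: On tournament mean score sequences and the Bradley–Terry model. *Stochastic Processes and their Applications*, 150, 2022.

Ralph Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10:115–136, 1990.

Nikhil Bansal, Daniel Dadush, Shashwat Garg, and Shachar Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. In *STOC*, 2018. arXiv:1708.01079.

Joshua Batson, Daniel A. Spielman, and Nikhil Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41:1704–1721, 2012.

Yonatan Bilu and Nathan Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26:495–519, 2006.

Jean Bourgain, Joram Lindenstrauss, and Vitali Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162:73–141, 1989.

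Timothy M. Chan. Optimal partition trees. *Discrete & Computational Geometry*, 47:661–690, 2012.

Eric C. Chi and Kenneth Lange. Splitting methods for convex clustering. *Journal of Computational and Graphical Statistics*, 24:994–1013, 2015.

Louise Davy, Stephan Clémençon, and Charlotte Laclau. Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345, 2026.

Alexander Dunlap and Jean-Christophe Mourrat. Sum-of-norms clustering does not separate nearby balls. *Journal of Machine Learning Research*, 25, 2024.

Jianqing Fan and Runze Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360, 2001.

Toby D. Hocking, Armand Joulin, Francis Bach, and Jean-Philippe Vert. Clusterpath: An algorithm for clustering using convex fusion penalties. In *ICML*, 2011.

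Zohar Karnin and Edo Liberty. Discrepancy, coresets, and sketches in machine learning. In *COLT*, 2019.

Shujie Ma and Jian Huang. A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, 112:410–423, 2017.

Jiří Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry*, 13:593–601, 1995.

Jiří Matoušek, Aleksandar Nikolov, and Kunal Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020.

Victor Reis and Thomas Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In *SODA*, 2020.

Boris Rubin. Inversion and characterization of the hemispherical transform. *Journal d'Analyse Mathématique*, 77:105–128, 1999.

Veeranjaneyulu Sadhanala, Yu-Xiang Wang, and Ryan J. Tibshirani. Graph sparsification approaches for Laplacian smoothing. In *AISTATS*, 2016.

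Jingyu Shao, Ruipeng Dong, and Zemin Zheng. Screened pairwise fusion for subgroup analysis. Manuscript.

Haitao Wang. A deterministic partition tree and applications. In *ESA*, 2025. arXiv:2507.01775.

HaiYing Wang, Min Yang, and John Stufken. Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association*, 114:393–405, 2019.

Cun-Hui Zhang. Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, 38:894–942, 2010.
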